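# A One-Step Proof of the Central Limit Theorem for Robbins Monro Algorithms with Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a short proof of Lelong's central limit theorem for Robbins Monro algorithms, whether projected on a convex set or truncated by Chen's method. The proof is a recursive inequality for the distance to the limiting normal law. The distance is chosen so that it controls the first moment, which removes the need for a preliminary tightness or moment estimate. All dimensions and all admissible steps are treated together, and no other central limit theorem is used.

**Key words:** stochastic approximation, central limit theorem, projections, Lindeberg's method, probability metrics.

## 1 Introduction

The asymptotic normality of the Robbins Monro algorithm goes back to [Chung, 1954] and [Sacks, 1958]. The theorem considered here is that of [Lelong, 2005], which covers projection on a convex set and the truncations of [Chen and Zhu, 1986]. Its proof, like the later one in [Lelong, 2013], bounds a localised second moment, unrolls the recursion, shows that the remainder sums vanish, and applies the central limit theorem for martingale arrays. [Zhang, 2016] also unrolls the recursion and uses martingale arrays.

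The simplest earlier method I know is that of [Fabian, 1968], of which [Renlund, 2011] gives a detailed one-dimensional account. That account uses Egorov's theorem and four recursive estimates. The first identifies the variance for Gaussian noise. The second treats the characteristic function of a recursion with constant coefficients, and the third bounds its second moment. The fourth compares that recursion with the algorithm in $L^1$.

Closest in spirit to the present note is [Benaïm et al., 2017], where a chain is compared with an Ornstein–Uhlenbeck semigroup on smooth test functions. There, as in the quantitative results of [Kong and Srikant, 2026], a uniform moment bound has to be supplied separately.

I replace these estimates with a single one. The nonlinearity of the algorithm produces an error proportional to the first moment of the normalised iterate. If the test functions have bounded derivatives but may grow linearly, that moment is bounded in terms of *the distance being estimated*. The contraction of the linear part then absorbs the error.

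The other ingredients are classical. The exchange of one noise term for a Gaussian one comes from [Lindeberg, 1922] and [Trotter, 1959]. Contraction in a smooth probability metric is the principle of the contraction method (see [Rachev and Rüschendorf, 1995]). Making a random coefficient uniformly small is a device from Fabian's proof.

Section 2 proves Theorems 2 and 4 of [Lelong, 2005], and Section 3 proves its Theorems 6 and 7. Almost sure convergence is proved in both cases. The 2005 statements contain a few slips, which I correct in agreement with [Lelong, 2013]. Appendix A lists them.

## 2 Algorithms projected on a convex set

### 2.1 Setting and convergence

Let $U:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ be measurable, and suppose that $u(\theta)=\mathbb E\,U(\theta,Z)$ is well defined and continuous. Let $(Z_n)$ be independent copies of $Z$, let $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$, and write $\mathbb E_n=\mathbb E(\,\cdot\mid\mathcal F_n)$. Vectors carry the Euclidean norm $|\cdot|$. Matrices and multilinear forms carry the operator norm $\|\cdot\|$, and a prime denotes transposition.

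The steps are
$$\gamma_n=\frac{\gamma}{(n+1)^\alpha},\qquad \gamma>0,\quad \tfrac12<\alpha\le1,$$
so that $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. From the point $\theta_n$, the algorithm proposes
$$\tilde\theta_{n+1}=\theta_n-\gamma_{n+1}u(\theta_n)-\gamma_{n+1}\delta M_{n+1},\qquad \delta M_{n+1}=U(\theta_n,Z_{n+1})-u(\theta_n).\tag{1}$$
In this section $H$ is a closed convex set, $\theta_0\in H$ is deterministic, and $\theta_{n+1}$ is the Euclidean projection of $\tilde\theta_{n+1}$ on $H$. Hypotheses keep their labels from [Lelong, 2005].

**Theorem 1.** *Assume the following.*

- **(H1.1)** *There is $\theta^*\in H$ such that $u(\theta^*)=0$ and $\varphi(\theta):=\langle\theta-\theta^*,u(\theta)\rangle>0$ for all $\theta\in H\setminus\{\theta^*\}$.*
- **(H1.2)** *For some $K$ and all $n$, $\mathbb E_n|U(\theta_n,Z_{n+1})|^2\le K(1+|\theta_n-\theta^*|^2)$.*
- **(H2.2)** *$\theta^*$ is an interior point of $H$.*

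*Then, almost surely,*
$$\theta_n\to\theta^*\quad\text{and}\quad\theta_n=\tilde\theta_n\ \text{ for all large }n.\tag{2}$$

*Proof.* The argument is the usual one, based on the following result of [Robbins and Siegmund, 1971]. If nonnegative adapted sequences satisfy $\mathbb E_nL_{n+1}\le(1+a_n)L_n+b_n-c_n$ and $\sum(a_n+b_n)<\infty$ a.s., then a.s. $L_n$ has a finite limit and $\sum c_n<\infty$.

Take $L_n=|\theta_n-\theta^*|^2$. Projection does not increase the distance to $\theta^*$, so
$$\mathbb E_nL_{n+1}\le(1+K\gamma_{n+1}^2)L_n+K\gamma_{n+1}^2-2\gamma_{n+1}\varphi(\theta_n).$$
Hence $L_n$ converges and $\sum\gamma_{n+1}\varphi(\theta_n)<\infty$. A positive limit would give $\liminf\varphi(\theta_n)>0$ by compactness, so the limit is $0$. Finally, points outside $H$ project to its boundary, whereas $\theta_n$ is interior for large $n$. □

### 2.2 The central limit theorem

Set
$$\Delta_n=\frac{\theta_n-\theta^*}{\sqrt{\gamma_n}},\qquad \kappa=\begin{cases}1/(2\gamma)&\text{if }\alpha=1,\\0&\text{if }\alpha<1.\end{cases}$$

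**Theorem 2.** *Assume (H1.1), (H1.2), (H2.2) and the following.*

- **(H2.1)** *$u(\theta)=A(\theta-\theta^*)+o(|\theta-\theta^*|)$ as $\theta\to\theta^*$, with $A$ symmetric positive definite.*
- **(H2.3)** *$Q:=A-\kappa I$ is positive definite. (This is automatic if $\alpha<1$.)*
- **(H2.4)** *For some $r,\rho>0$, $\ \sup_n\mathbb E\big(|\delta M_{n+1}|^{2+\rho}\mathbf 1_{|\theta_n-\theta^*|<r}\big)<\infty$.*
- **(H2.5)** *For some $q>0$ and some symmetric positive definite $\Sigma$,*
$$\mathbb E_n\big(U(\theta_n,Z_{n+1})U(\theta_n,Z_{n+1})'\,\mathbf 1_{|\theta_n-\theta^*|<q}\big)\xrightarrow{\ \mathbb P\ }\Sigma.$$

*Then $\Delta_n$ converges in distribution to $\mathcal N(0,V)$, where*
$$V=\int_0^\infty e^{-sQ}\,\Sigma\,e^{-sQ}\,ds.\tag{3}$$

**Remark 1.** For $\alpha<1$ we have $Q=A$. For $\alpha=1$, the substitution $s=\gamma t$ gives $V=\gamma\int_0^\infty e^{(I/2-\gamma A)t}\,\Sigma\,e^{(I/2-\gamma A)t}dt$. These are the two covariances of [Lelong, 2005].

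*Proof.* Hypotheses (H1.1), (H1.2) and (H2.2) will be used only through (2). We may assume $\rho\le1$. Let $\lambda>0$ be the smallest eigenvalue of $Q$. When discussing the step from $n$ to $n+1$, write
$$h=\gamma_{n+1},\qquad B=e^{-hQ},\qquad\text{so that }\|B\|=e^{-\lambda h}.$$

**The recursion.** Let $x_n=\theta_n-\theta^*$ and $A_n=A+(u(\theta_n)-Ax_n)x_n'/|x_n|^2$, with $A_n=A$ if $x_n=0$. Then $u(\theta_n)=A_nx_n$, and $A_n\to A$ a.s. Define the $\mathcal F_n$-measurable matrix $R_n$ by
$$\sqrt{\gamma_n/\gamma_{n+1}}\,(I-hA_n)=B+hR_n.$$
Since $\sqrt{\gamma_n/\gamma_{n+1}}=1+\kappa h+o(h)$, both the left side and $B$ equal $I-hQ+o(h)$. Thus $R_n\to0$ a.s.

Put $\xi_{n+1}=-\delta M_{n+1}\mathbf 1_{|x_n|<r}$. By (1) and (2), almost surely for all large $n$,
$$\Delta_{n+1}=(B+hR_n)\Delta_n+\sqrt h\,\xi_{n+1}.\tag{4}$$

Let $\Sigma_n=\mathbb E_n(\xi_{n+1}\xi_{n+1}')$. When $|x_n|<\min(q,r)$, this is the matrix in (H2.5) minus $u(\theta_n)u(\theta_n)'$, so $\Sigma_n\to\Sigma$ in probability. By (H2.4) and Jensen's inequality, $(\Sigma_n)$ is bounded in $L^{1+\rho/2}$, so the convergence also holds in $L^1$. Altogether,
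$$\mathbb E_n\xi_{n+1}=0,\qquad \mathbb E\|\Sigma_n-\Sigma\|\to0,\qquad\sup_n\mathbb E|\xi_n|^{2+\rho}<\infty.\tag{5}$$

**The distance.** Let $\mathcal T$ be the set of $C^3$ functions $f:\mathbb R^d\to\mathbb R$ whose derivatives of orders $1$, $2$ and $3$ have norm at most $1$ everywhere. No bound is imposed on $f$ itself. With $G\sim\mathcal N(0,V)$, define for integrable $X$
$$D(X)=\sup_{f\in\mathcal T}|\mathbb Ef(X)-\mathbb Ef(G)|\ \le\ \mathbb E|X|+\mathbb E|G|.$$
The function $\sqrt{1+|x|^2}$ dominates $|x|$ and has bounded derivatives of orders $1$ to $3$, so it is a multiple of an element of $\mathcal T$. Hence there is $C\ge1$, depending only on $V$, such that
$$\mathbb E|X|\le C\,(1+D(X)).\tag{6}$$

**Making $R_n$ uniformly small.** Fix $0<\varepsilon\le\lambda/(4C)$. For large $n$,
$$e^{-\lambda h}+C\varepsilon h\le1-\lambda h/2.\tag{7}$$
Define an adapted, integrable sequence by $X_0=0$ and
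$$X_{n+1}=\big(B+hR_n\mathbf 1_{\|R_n\|\le\varepsilon}\big)X_n+\sqrt h\,\xi_{n+1}.$$
Almost surely the indicator equals $1$ for large $n$, and then (4) and (7) give $|\Delta_{n+1}-X_{n+1}|\le(1-\lambda h/2)|\Delta_n-X_n|$. Since $\sum\gamma_n=\infty$,
$$\Delta_n-X_n\to0\quad\text{a.s.}\tag{8}$$

**The one-step inequality.** Write $D_n=D(X_n)$. Let $\eta$ be a centred Gaussian vector, independent of everything else, with covariance
$$S_h=\frac1h\int_0^he^{-sQ}\,\Sigma\,e^{-sQ}ds=\Sigma+o(1).$$
Splitting the integral (3) at $h$ gives $V=hS_h+BVB$, so $BG+\sqrt h\,\eta$ has the law of $G$. For $f\in\mathcal T$, we bound the change in $\mathbb Ef$ along the three replacements
$$X_{n+1}\ \longrightarrow\ BX_n+\sqrt h\,\xi_{n+1}\ \longrightarrow\ BX_n+\sqrt h\,\eta\ \longrightarrow\ BG+\sqrt h\,\eta.$$

1. As $f$ is $1$-Lipschitz, the first change is at most $\varepsilon h\,\mathbb E|X_n|$. By (6), this is at most $C\varepsilon h(1+D_n)$.

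2. The remainder in the second order Taylor expansion of $f(x+v)$ at $x$ is at most $\min(|v|^2,|v|^3)\le|v|^{2+\rho}$. Expand at $x=BX_n$, with $v=\sqrt h\,\xi_{n+1}$ and with $v=\sqrt h\,\eta$, and condition on $\mathcal F_n$. The terms of order zero cancel and those of order one vanish. The second change is therefore at most
$$\frac{d\,h}2\,\mathbb E\|\Sigma_n-S_h\|+h^{1+\rho/2}\big(\mathbb E|\xi_{n+1}|^{2+\rho}+\mathbb E|\eta|^{2+\rho}\big).$$
This bound does not depend on $f$, and it is $o(h)$ by (5).

3. Let $g(x)=\mathbb Ef(Bx+\sqrt h\,\eta)$. For $k=1,2,3$, its derivative of order $k$ has norm at most $\|B\|^k\le e^{-\lambda h}$. Thus $e^{\lambda h}g\in\mathcal T$, and the third change is $|\mathbb Eg(X_n)-\mathbb Eg(G)|\le e^{-\lambda h}D_n$.

Adding the three bounds and taking the supremum over $f$, we obtain
$$\boxed{\,D_{n+1}\le\big(e^{-\lambda h}+C\varepsilon h\big)D_n+C\varepsilon h+o(h).\,}\tag{9}$$

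**Passing to the limit.** Put $b=4C\varepsilon/\lambda$. For large $n$ the last term of (9) is at most $C\varepsilon h$, so (7) gives
$$D_{n+1}-b\le(1-\lambda h/2)(D_n-b).$$
Since $\sum\gamma_n=\infty$, it follows that $\limsup D_n\le b$. For bounded $f\in\mathcal T$, (8) and dominated convergence now yield
$$\limsup_n|\mathbb Ef(\Delta_n)-\mathbb Ef(G)|\le4C\varepsilon/\lambda.$$
The left side does not depend on $\varepsilon$, so it is zero. For each $t\in\mathbb R^d$, the functions $\cos\langle t,\cdot\rangle$ and $\sin\langle t,\cdot\rangle$ are multiples of bounded elements of $\mathcal T$. Lévy's continuity theorem finishes the proof. □

## 3 Chen's algorithm

Let $(\mathcal K_j)_{j\ge0}$ be an increasing sequence of compact sets that exhausts $\mathbb R^d$, in the sense that every bounded set lies in one of them. Start from a deterministic $\theta_0$ and $\sigma_0=0$. With the proposal (1), set
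$$(\theta_{n+1},\sigma_{n+1})=\begin{cases}(\tilde\theta_{n+1},\,\sigma_n)&\text{if }\tilde\theta_{n+1}\in\mathcal K_{\sigma_n},\\(\theta_n,\,\sigma_n+1)&\text{otherwise.}\end{cases}$$
In the second case the proposal is said to be rejected. Each rejection increases $\sigma_n$, so for every $J$,
$$\text{at most }J\text{ proposals lying in }\mathcal K_J\text{ are ever rejected.}\tag{10}$$
The value taken after a rejection plays no role below. In particular, one may restart from $\theta_0$ instead, as in [Lelong, 2013].

### 3.1 Convergence

**Theorem 3.** *Assume (H1.1) with $H=\mathbb R^d$, (H2.4) and (H2.5). Assume also that either $q\le r$ or the following holds.*

- **(H5.1)** *For every integer $p$, the series $\sum_n\gamma_{n+1}\delta M_{n+1}\mathbf 1_{|\theta_n|<p}$ converges a.s.*

*Then (2) holds almost surely.*

*Proof.* Let $I_n=\mathbf 1_{|\theta_n-\theta^*|<q}$. The matrix in (H2.5) vanishes when $I_n=0$, and $\Sigma\ne0$. Hence $\mathbb P(I_n=1)\to1$. In particular, a.s. $I_n=1$ infinitely often.

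*Under (H5.1).* We argue along a fixed path, in the manner of [Kushner and Clark, 1978]. Choose an integer $p>|\theta^*|+q+2$ and set
$$z_n=\sum_{k\ge n}\gamma_{k+1}\delta M_{k+1}\mathbf 1_{|\theta_k|<p},\qquad y_n=\theta_n-\theta^*-z_n.$$
Then $z_n\to0$, and $|y_n|\le q+1$ infinitely often. For every large $n$ with $|y_n|\le q+1$, we have $|\theta_n|<p$ and therefore
$$\tilde\theta_{n+1}=\theta^*+z_{n+1}+y_n-\gamma_{n+1}u(\theta_n).$$
These proposals form a bounded set. By (10) they are accepted for large $n$, and then
$$y_{n+1}=y_n-\gamma_{n+1}u(\theta^*+y_n+z_n).$$

Fix $0<\varepsilon<1/2$, and let $c>0$ be the minimum of $\varphi(\theta^*+y)$ over $\varepsilon\le|y|\le q+1$. As $u$ is bounded and uniformly continuous on bounded sets, for large $n$
$$\varepsilon\le|y_n|\le q+1\ \Rightarrow\ |y_{n+1}|^2\le|y_n|^2-c\gamma_{n+1},\qquad\quad|y_n|<\varepsilon\ \Rightarrow\ |y_{n+1}|\le2\varepsilon.$$
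Start at a large $n$ with $|y_n|\le q+1$. Since $\sum\gamma_n=\infty$, the first implication brings $|y_n|$ below $\varepsilon$. From then on, the two implications keep it at most $2\varepsilon$. Thus $y_n\to0$, and both assertions of (2) follow.

*When $q\le r$.* We repeat the proof of Theorem 1 with $L_n=\min(|\theta_n-\theta^*|^2,q^2)$. Let $T_n$ be the indicator that $\tilde\theta_n$ is rejected although $|\tilde\theta_n-\theta^*|<q$. Then
$$L_{n+1}\le L_n+I_n\big(|\tilde\theta_{n+1}-\theta^*|^2-|\theta_n-\theta^*|^2\big)+q^2T_{n+1}.$$
Indeed, if $I_n=1$ and the proposal is accepted, the right side is $|\theta_{n+1}-\theta^*|^2$. In all other cases it is at least $q^2$. Consequently
$$\mathbb E_nL_{n+1}\le L_n+b_n-2\gamma_{n+1}I_n\varphi(\theta_n),\qquad b_n=\mathbb E_n\big(\gamma_{n+1}^2I_n|U(\theta_n,Z_{n+1})|^2+q^2T_{n+1}\big).$$
By (H2.4) and (10), $\sum\mathbb Eb_n<\infty$. So $L_n$ converges a.s., and taking expectations gives $\sum\gamma_{n+1}\mathbb E(I_n\varphi(\theta_n))<\infty$.

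Along some subsequence, therefore, $I_n\varphi(\theta_n)\to0$ and $I_n\to1$ a.s. By (H1.1) and compactness, $\theta_n\to\theta^*$ along that subsequence, so $\lim L_n=0$. The bound $\sum\mathbb Eb_n<\infty$ also gives $\gamma_{n+1}I_nU(\theta_n,Z_{n+1})\to0$ a.s. Hence $\tilde\theta_n\to\theta^*$, and (10) leaves only finitely many rejections. □

### 3.2 The central limit theorem

**Theorem 4.** *Under the hypotheses of Theorem 3, together with (H2.1) and (H2.3), the normalised iterates $\Delta_n$ of Chen's algorithm converge in distribution to $\mathcal N(0,V)$, with $V$ given by (3).*

*Proof.* Theorem 3 provides (2). The proof of Theorem 2 uses only (1), (2), (H2.1) and (H2.3)–(H2.5), so it applies unchanged. □

**Remark 2.** Theorems 6 and 7 of [Lelong, 2005] assume (H6.1), namely $\sup_{|\theta-\theta^*|<r}\mathbb E|U(\theta,Z)|^{2+\rho}<\infty$, which implies (H2.4). They also assume that $\theta^*$ stays away from the boundaries of the $\mathcal K_j$ and that $u$ is $C^1$ near $\theta^*$. Neither of these last two conditions is needed here.

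**Remark 3.** Theorem 7 of that paper does not list (H5.1). Its proof uses this hypothesis, which Remark 4 there regards as a consequence of (H2.4). That deduction requires (H2.4) for every radius. Theorem 4 above covers this reading. It also covers the purely local reading, in which (H2.4) and (H2.5) hold with one common radius and (H5.1) is dropped.

## 4 Conclusion

Once the algorithm is known to converge, its asymptotic normality follows from inequality (9). The form of the projection matters only through (2), and the exponent $\alpha$ only through the matrix $Q$. The covariance needs no limiting computation, because $\mathcal N(0,V)$ is exactly invariant under each Gaussian step. Tightness needs no separate proof, because of (6).

## A On the statements of [Lelong, 2005]

The theorems above incorporate four corrections, each in agreement with [Lelong, 2013]. Two are evident misprints. The supremum over $\theta$ in (H6.1) is printed with $U(\theta^*,Z)$ in place of $U(\theta,Z)$. The covariance in Theorem 7 is printed with $\gamma A$ in place of $A$. The following examples show that the other two corrections are needed. Both have $d=1$, $\theta^*=0$ and $\gamma_n=1/(n+1)$.

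**The index in (H2.4).** The printed hypothesis localises $\delta M_{n+1}$ by $\theta_{n+1}$ instead of $\theta_n$. Take $H=[-1,1]$, $\theta_0=1$ and $U(\theta,Z)=\theta+\zeta+W$, where $\zeta$ is uniform on $[-\sqrt3,\sqrt3]$. Independently of $\zeta$, let $W$ equal $\pm\theta^{-4}$ with probability $\theta^8/2$ each, and $0$ otherwise. For $\theta=0$ or $|\theta|>1$, which are a.s. never visited, let $W$ be a random sign. Then $A=1$, $\Sigma=2$ and $V=2$.

We have
$$(n+2)^2\,\mathbb E_n\theta_{n+1}^2\le(n+1)^2\theta_n^2+2,\tag{11}$$
so $\mathbb E\theta_n^2\le2/(n+1)$. On $\{|\theta_{n+1}|<1\}$ we have $|W_{n+1}|\le2n+5$. Hence
$$\mathbb E\big(|W_{n+1}|^{5/2}\mathbf 1_{|\theta_{n+1}|<1}\big)\le(2n+5)\,\mathbb E|W_{n+1}|^{3/2}=(2n+5)\,\mathbb E\theta_n^2\le10,$$
and all the printed hypotheses hold.

By (11) and the Robbins–Siegmund theorem, $\sqrt{n+1}\,\theta_n^2$ is a.s. bounded, so $\sum\theta_n^8<\infty$. The conditional Borel–Cantelli lemma gives $W_n=0$ for large $n$. Eventually, then, $(n+2)\theta_{n+1}=(n+1)\theta_n-\zeta_{n+1}$. The limit law of $\Delta_n$ is thus $\mathcal N(0,1)$, not $\mathcal N(0,2)$.

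**The compact sets.** The 2005 text asks only that the $\mathcal K_j$ increase to $\mathbb R^d$. The 2013 text also requires $\mathcal K_j\subset\operatorname{int}\mathcal K_{j+1}$, which implies the exhaustion property of Section 3. To see that some such condition is necessary, take
$$\mathcal K_j=[-j-4,\,j+4]\setminus\big((1,1+\gamma_j)\cup(3-\gamma_j,3)\big).$$
Let $\theta_0=2$, and let $U(\theta,Z)=\pm1$ with mean $\tanh\theta$. Since $\sigma_n\le n$, each step is shorter than the two gaps of $\mathcal K_{\sigma_n}$. The iterates therefore remain in $(1,3)$ forever, although all the other hypotheses hold with $q=3$ and $\Sigma=1$.
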